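# A short proof of a corrected damage bound for the UCB-Z defense against Heartbleed-like attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Chen, Zhu and Liu state an upper bound on the damage of their UCB-Z defense when bounded, stationary utilities are reported with bounded errors and with delays of at most $\mathcal T$ cycles. We show that this bound is false in its stated generality, and we give a one-page proof of a corrected bound for the same algorithm under the same assumptions. The correction is additive, does not depend on the horizon, and vanishes when $\mathcal T=0$. The original inequality follows, with its original constants, at every horizon when $\mathcal T=0$ and at every sufficiently long horizon for any $\mathcal T$. With the other parameters fixed, the correction has order $\mathcal T\ln\mathcal T$. This order is necessary if delays may depend on the utilities. The upper bound uses only Hoeffding's inequality and counting.**

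***Index Terms*—Adaptive Defense, Multi-armed Bandits, Delayed Feedback, Upper Confidence Bounds**

## I. Introduction

Guard pages can stop buffer over-reads such as Heartbleed before the vulnerable buffer has been identified. They also slow the server down, so a defender has to learn where they are worth placing. Hu, Chen, Zhu and Liu [1] model this task as a bandit problem whose feedback is late and inexact. Their main result, Theorem 1 of [1], bounds the damage of an index algorithm called UCB-Z. The only proof of it that we know is theirs. It splits the actions into two classes, splits time into two phases, and estimates a triple sum.

Earlier analyses of index algorithms fall into two groups. The first assumes immediate and exact feedback. Auer, Cesa-Bianchi and Fischer [2] gave the analysis that [1] extends. Bubeck and Cesa-Bianchi [3, Theorem 2.1] give a shorter version, and Krishnamurthy [4] gives a short template for indices with a fixed confidence level.

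The second group allows delays. Joulani, György and Szepesvári [5] treat delays independent of the outcomes, with an exploration bonus that counts only received samples. The bonus of UCB-Z also counts outstanding samples, as does the tree search rule analyzed by Liu et al. [6]. Lancewicki et al. [7] handle outcome-dependent delays with an elimination algorithm and widened confidence intervals.

Can one short argument handle both errors and delays for UCB-Z itself? Any answer must first repair the statement, because the bound of [1] fails already for two actions with constant utilities and a constant delay.

Our argument rests on two observations. First, subtracting twice the error bound from every gap lets all actions be treated together. Second, outstanding reports move an average by at most the utility range times the fraction outstanding. The $j$th use of an action contributes at most $1/j$ to this fraction, and does so for at most $\mathcal T$ cycles. Delays therefore cost a harmonic sum, and no probabilistic analysis of the received samples is needed.

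These ingredients have precedents. The sample threshold and the union bound come from [2], [3]. Gaps reduced by a bias are used for corrupted bandits [8]. Worst-case allowances for missing samples appear in [7] and [9, Appendix F]. The harmonic sum is a scalar relative of the delayed potential argument of Howson, Pike-Burke and Filippi [10].

**Contribution.** For stationary bounded utilities with bounded errors and delays, we prove the bound of [1] up to a correction that is independent of the horizon. The correction can be dropped when there are no delays or the horizon is long enough. We do not prove the uncorrected bound at all horizons, since it is false. We also show that the correction has the optimal order in $\mathcal T$ when delays may depend on utilities.

Section II fixes the model, and Section III states the algorithm and the theorem. Section IV gives the counterexamples, and Section V concludes. The proof of the theorem is in Appendix A.

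## II. Background and Problem Statement

This section recalls the model of [1]. Table I lists the main symbols. We write $x_+=\max\{x,0\}$ and $H(x)=\sum_{1\le j\le x}1/j$.

TABLE I. SYMBOLS.

| Notation | Meaning |
|---|---|
| $\mathcal D$, $K$ | finite set of defense actions, its size |
| $[u^-,u^+]$, $w$ | utility range, its width $u^+-u^->0$ |
| $\epsilon$, $\mathcal T$ | bounds on errors and delays |
| $N$, $n$ | horizon, $n=N-\mathcal T$ |
| $T_d(t)$ | number of plays of $d$ before cycle $t$ |
| $m_d(t)$ | number of those plays still unreported |

### A. Heartbleed-like Attacks

In each defense cycle $t$ the defender *plays* an action $d(t)\in\mathcal D$, which is a placement of guard pages. Over-read lengths are drawn afresh from an unknown attack distribution $\mathbb P_\theta\in\Theta$, and buffer addresses are drawn afresh from a fixed distribution. The utility $u(t)$ is a weighted count of segmentation faults minus a weighted count of guard pages. We need only the following property, in which we spell out the independence across cycles that [1] uses.

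**Property M-1.** For a fixed attack, each action $d$ has a distribution $\nu_d$ on $[u^-,u^+]$, with mean $\mu_d$. Given the history up to and including the choice of $d(t)$, the utility $u(t)$ has distribution $\nu_{d(t)}$.

### B. Problem Statement

The *report* $u'(t)=u(t)+\epsilon(t)$ arrives at the end of cycle $t+\tau(t)$, where $|\epsilon(t)|\le\epsilon$ and $\tau(t)\in\{0,\dots,\mathcal T\}$. Errors and delays may depend on the history, including $u(t)$. The play made in cycle $t$ is *pending* in cycles $t+1,\dots,t+\tau(t)$. Hence each play is pending in at most $\mathcal T$ cycles, and $m_d(t)\le\mathcal T$.

The quantity to be bounded is the damage

$$D(N)=-\,\mathbb E\sum_{t:\ t+\tau(t)\le N}u'(t).\tag{1}$$

## III. Defense Analysis

### A. UCB-Z Algorithm

Let $\bar\mu'_d(t)$ be the average of the reports for $d$ received before cycle $t$. UCB-Z plays an action with the largest index, where $I_d(t)=+\infty$ if $T_d(t)=0$, and otherwise

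$$I_d(t)=\bar\mu'_d(t)+b_d(t),\qquad b_d(t)=w\sqrt{\frac{2\ln t}{T_d(t)}}.\tag{2}$$

If $d$ has been played but has no report yet, the formula for $\bar\mu'_d(t)$ in [1] reads $0/0$. Our results hold however the defender sets the index in that case, and however ties are broken.

### B. Mathematical Analysis

Put $\mu^*=\max_d\mu_d$ and $\Delta_d=\mu^*-\mu_d$. Let $\mu_{\min}$ and $\mu_{\max}$ be the least and greatest values of $\mu^*$ over the attacks in $\Theta$. Let $\Delta_{\min}$ be the least gap $\Delta_d$ exceeding $2\epsilon$, over all actions and attacks. As in [1], these extrema are taken to exist, so $g=\Delta_{\min}-2\epsilon>0$.

For $n=N-\mathcal T\ge0$, Theorem 1 of [1] asserts that $D(N)\le B(N)$, where

$$\begin{aligned}B(N)={}&-N\mu_{\min}+\mathcal T\mu_{\max}+3Kn\epsilon\\&+\frac{8w^2K(w+\epsilon)\ln(n+1)}{g^2}+\Big(1+\frac{\pi^2}{3}\Big)K(w+\epsilon).\end{aligned}\tag{3}$$

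Our correction is

$$C=32Kw\,\mathcal T\,H(32w\mathcal T/g)+\mathcal T(\epsilon-u^-)_+.\tag{4}$$

**Theorem 1.** *Assume Property M-1, errors bounded by $\epsilon$ and delays bounded by $\mathcal T$. For every attack in $\Theta$ and every $N\ge\mathcal T$, the damage of UCB-Z satisfies*

$$D(N)\le B(N)+C-S(N),\qquad S(N)=3(K-1)n\epsilon+\frac{8w^3\ln(n+1)}{g^2}.\tag{5}$$

*In particular, $D(N)\le B(N)+C$. The original inequality $D(N)\le B(N)$ holds whenever $S(N)\ge C$. This includes every $N$ when $\mathcal T=0$, and every sufficiently large $N$ for any $\mathcal T$.*

Appendix A contains the proof. Appendix A-C compares it with the earlier proofs.

## IV. Evaluation of the Bound

The following examples show that a correction is needed. Each has two actions, $\epsilon=0$ and $[u^-,u^+]=[0,1]$. There is a single attack action, so $\Theta$ has one element and $\mu_{\min}=\mu_{\max}=\mu^*$.

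### A. Constant Delays

**Proposition 1.** *There is an instance with constant utilities and all delays equal to $\mathcal T$ in which*

$$D(2\mathcal T)-B(2\mathcal T)\ge \mathcal T/2-16\ln(\mathcal T+1)-9.$$

*The right side is positive for $\mathcal T=200$, so Theorem 1 of [1] is false as stated.*

*Proof.* Give one action utility $1$ and the other utility $0$. Then $g=1$, and (3) gives $B(2\mathcal T)\le-\mathcal T+16\ln(\mathcal T+1)+9$.

Only the first $\mathcal T$ plays are reported by the end of cycle $2\mathcal T$. All of them are made before any report arrives, so they cannot depend on which action is better. Assign utility $1$ to an action that receives at most half of these plays in expectation. Then $D(2\mathcal T)\ge-\mathcal T/2$. □

On a heap, the two actions can be guarding no chunk and guarding every chunk, against a fixed over-read longer than a chunk, with suitable weights. The need for an additive delay cost is familiar from other bandit settings; see [7, Theorem 1].

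The dependence of (4) on $u^-$ is also needed. Suppose that $\mathcal T\ge1$ but every report happens to arrive at once. Subtracting a constant $c$ from all utilities leaves the plays unchanged. It raises $D(N)$ by $Nc$ and $B(N)$ by only $(N-\mathcal T)c$.

### B. Utility-dependent Delays

The next example delays only the good outcomes, a source of bias described in [7].

**Proposition 2.** *Let action 1 have Bernoulli utility with mean $3/4$, and let action 2 have constant utility $1/2$. Delay every utility equal to $1$ by $\mathcal T$ cycles, and report all others at once. For all sufficiently large $\mathcal T$ and all $N\ge\mathcal T\ln\mathcal T$,*

$$D(N)-B(N)\ge\tfrac1{30}\mathcal T\ln\mathcal T-256\ln N.$$

*Proof.* Draw the successive utilities of action 1 in advance. Let $G$ be the event that, for every $k\ge\sqrt{\mathcal T}$, at least $k/5$ of the first $k$ are zero. By the strong law of large numbers, $\Pr(G)\to1$ as $\mathcal T\to\infty$.

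Put $J=\lfloor(\ln\mathcal T)/7\rfloor$, and let $x_j$ count the plays of action 1 in the first $j\mathcal T$ cycles. Assume $G$, and suppose that action 1 is played in a cycle $t\le j\mathcal T$, where $1\le j\le J$ and $T_1(t)\ge\sqrt{\mathcal T}$. For large $\mathcal T$ we have $b_1(t)\le1/4$. Since $I_1(t)\ge I_2(t)\ge1/2$, it follows that $\bar\mu'_1(t)\ge1/4$.

At that time at most $x_{j-1}$ ones and at least $T_1(t)/5$ zeros have been reported. Therefore $T_1(t)\le20x_{j-1}$. Considering the last play of action 1 in the first $j\mathcal T$ cycles gives

$$x_j\le1+\max\{\sqrt{\mathcal T},\,20x_{j-1}\},\qquad x_0=0.$$

By induction $x_J\le21^J\sqrt{\mathcal T}$, which is at most $\mathcal T$ because $\ln21<7/2$. So on $G$, action 2 is played at least $(J-1)\mathcal T$ times in the first $N$ cycles. Utilities are nonnegative, and hence

$$D(N)\ge-\mathbb E\sum_{t\le N}u(t)\ge-\tfrac34N+\tfrac14\Pr(G)(J-1)\mathcal T.$$

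The last term is $(1/28-o(1))\mathcal T\ln\mathcal T$. Since $g=1/4$, (3) gives $B(N)\le-\frac34N+\frac34\mathcal T+256\ln N+9$. Subtracting proves the claim. □

Taking $N=\lceil\mathcal T\ln\mathcal T\rceil$ shows that no correction of order $o(\mathcal T\ln\mathcal T)$ suffices in this example. The horizon condition in Theorem 1 also has the right scale here. For some constants $c_1,c_2>0$ and all large $\mathcal T$, the original inequality fails for $\mathcal T\ln\mathcal T\le N\le\mathcal T^{c_1\mathcal T}$ and holds for $N\ge\mathcal T^{c_2\mathcal T}$. We do not claim that the factor $\ln\mathcal T$ is needed when delays are independent of utilities.

## V. Conclusion

For stationary bounded utilities with bounded errors and delays, one concentration estimate and one harmonic sum control the damage of UCB-Z. They give the bound of [1] when there are no delays or the horizon is long. In general they give it with an additive correction, which cannot be omitted.

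## Appendix A

Fix an attack and an action $d^*$ with mean $\mu^*$. Define the reduced gaps $g_d=(\Delta_d-2\epsilon)_+$, so that every nonzero $g_d$ lies in $[g,w]$. We call $g_{d(t)}$ the *cost* of cycle $t$. Theorem 1 follows from a bound on the total cost.

**Lemma 1.** *Under the assumptions of Theorem 1,*

$$\mathbb E\sum_{t=1}^n g_{d(t)}\le\sum_{d:\,g_d>0}\frac{8w^2\ln(n+1)}{g_d}+\Big(1+\frac{\pi^2}{3}\Big)Kw+32Kw\,\mathcal T\,H(32w\mathcal T/g).$$

The proof uses one outside result.

**Lemma 2** (Hoeffding's inequality [11]). *If $\bar X$ is the average of $k$ independent random variables with mean $\mu$ and values in an interval of width $w$, then $\Pr\{|\bar X-\mu|>x\}\le2\exp(-2kx^2/w^2)$ for all $x\ge0$.*

### A. Proof of Lemma 1

List the true utilities of each action $d$ in order of play, whether reported or not, and continue the list with independent draws from $\nu_d$ after its last play. By Property M-1, each entry has distribution $\nu_d$ given the earlier entries, so the entries are independent. Let $\hat\mu_{d,k}$ be the average of the first $k$ entries.

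We cover the cycles $t\le n$ of positive cost by three kinds.

*1) Unlucky cycles.* Call $t$ unlucky if, for some action $d$ and some $1\le k<t$,

$$|\hat\mu_{d,k}-\mu_d|>\tfrac78\,w\sqrt{2\ln t/k}.$$

By Lemma 2, this has probability at most $Kt\cdot2t^{-49/16}\le2Kt^{-2}$. A cycle costs at most $w$, so the unlucky cycles have expected total cost at most $Kw\pi^2/3$.

*2) Early cycles.* Call $t$ early if $d=d(t)$ has $g_d>0$ and $T_d(t)\le8w^2\ln(n+1)/g_d^2$. Each play of $d$ raises $T_d$ by one, so the early plays of $d$ cost at most $w+8w^2\ln(n+1)/g_d$ in total.

*3) Stale cycles.* Call every other cycle of positive cost stale. Fix a stale cycle $t$, put $d=d(t)$, and write $p_e=m_e(t)/T_e(t)$ for each action $e$ already played. We claim that

$$g_d\le32w\,p_e\quad\text{for some action }e.\tag{6}$$

This is clear if some $p_e=1$. Otherwise every played action has a report. Since $t$ is not early, $d$ has been played and $b_d(t)\le g_d/2$. The largest index $I_d(t)$ is thus finite, so every action has been played.

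Deleting a fraction $p<1$ of a list of numbers in $[u^-,u^+]$ moves its average by at most $wp$. Indeed, if the kept and deleted parts have averages $x$ and $y$, the old average is $x+p(y-x)$. Errors move the average by at most a further $\epsilon$. As $t$ is not unlucky, every action $e$ satisfies

$$|\bar\mu'_e(t)-\mu_e|\le\tfrac78b_e(t)+wp_e+\epsilon.\tag{7}$$

Apply this to $d^*$ and to $d$:

$$\mu^*-wp_{d^*}-\epsilon\le I_{d^*}(t)\le I_d(t)\le\mu_d+\tfrac{15}{16}g_d+wp_d+\epsilon.\tag{8}$$

Since $\mu^*-\mu_d-2\epsilon=g_d$, we get $g_d\le16w(p_d+p_{d^*})$, which proves (6).

Now charge the cost of cycle $t$ to the pending plays of the action $e$ in (6): if the $j$th play of $e$ is pending, it pays $32w/j$. Every such $j$ is at most $T_e(t)$, so the payments total at least $32wp_e\ge g_d$. Moreover, (6) and $m_e(t)\le\mathcal T$ give $j\le T_e(t)\le32w\mathcal T/g$. Each play is pending in at most $\mathcal T$ cycles, so all stale cycles together cost at most

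$$K\,\mathcal T\sum_{1\le j\le32w\mathcal T/g}\frac{32w}{j}.$$

Adding the three contributions proves the lemma. □

### B. Proof of Theorem 1

Every cycle $t\le n$ is reported by the end of cycle $N$, and

$$-\mathbb E\,u'(t)\le-\mu^*+\mathbb E\,\Delta_{d(t)}+\epsilon\le-\mu^*+3\epsilon+\mathbb E\,g_{d(t)}.$$

Each of the last $\mathcal T$ cycles, reported or not, adds at most $(\epsilon-u^-)_+$ to (1). Lemma 1 therefore gives

$$D(N)\le-n\mu^*+3n\epsilon+\sum_{d:\,g_d>0}\frac{8w^2\ln(n+1)}{g_d}+\Big(1+\frac{\pi^2}{3}\Big)Kw+C.\tag{9}$$

Here $-n\mu^*=-N\mu^*+\mathcal T\mu^*\le-N\mu_{\min}+\mathcal T\mu_{\max}$. The sum has at most $K-1$ terms, and $1/g_d\le w/g^2$ in each. Comparing (9) with (3) term by term gives (5). Finally, $C$ is independent of $N$ and vanishes when $\mathcal T=0$, while $S(N)\ge0$ and $S(N)\to\infty$. □

### C. Implications

*Where the correction arises.* The proof of Lemma 1 in [1] takes two steps that the model does not justify. When it applies McDiarmid's inequality, it identifies the average of the received utilities with the average over all $T_d(t)$ plays. It also discards the reports from the last $\mathcal T$ cycles as if they were nonnegative. The two terms of (4) pay for these two steps.

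If both steps are granted as assumptions, our argument gives the original inequality for every $\mathcal T$ and every $N\ge\mathcal T$. The terms $wp_e$ then disappear from (7), so (8) shows that no cycle is stale, and the last $\mathcal T$ cycles add no damage.

*What is simplified.* The reduced gaps replace the two classes of actions in [1]. One event per cycle serves all actions, which removes the sum over pairs of sample sizes and the separate estimates of expected play counts. When $\mathcal T=\epsilon=0$, what remains is essentially the textbook argument [3], and we claim no novelty for that case. Compared with the delayed analysis in [5], no lemma on the distribution of reordered feedback is needed. Concentration is applied only to utilities in order of play, which is also why the delays may depend on them.

*What is gained.* Apart from $C$, inequality (9) is sharper than (3). Its error term is $3n\epsilon$ in place of $3Kn\epsilon$, and its logarithmic term involves the inverse reduced gaps rather than their squares. When $\epsilon=0$, it gives $D(N)+N\mu^*\le O(\ln N)$ for each fixed instance and delay bound. The conclusion of [1] that UCB-Z is asymptotically optimal for exact reports therefore remains valid.
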